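# Exogenous Confounding in Infinite-Horizon Policy Evaluation: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensitivity analyses for infinite-horizon off-policy evaluation usually assume that the unobserved confounder has no memory. Applications often support only a weaker assumption: the confounder may persist, but past actions and states do not affect it. We determine how much this exogeneity assumption is worth. Let $\varepsilon=\log\Gamma$ be the level of confounding in the marginal sensitivity model, and consider a randomized policy and Markov data with positive transition probabilities. The sharp bounds on long-run value have width of order $\varepsilon\sqrt{\log(1/\varepsilon)}$ if and only if two copies of the observed decision process cannot be coupled so that they never meet, whatever actions they take. Otherwise the width is polynomially larger. For almost every such transition kernel and reward it has order $\sqrt\varepsilon$, and exogeneity gains at most a constant factor. In both regimes the memoryless bounds are too narrow by an unbounded factor. We also prove a nearly linear bound for non-Markov data with a reset action, with no mixing assumption on the confounder.

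## 1 Introduction

Observational records of sequential decisions are often confounded by processes that the decision-maker sees but does not influence, such as weather, demand, or the availability of staff. These processes can have long memory. The long-run value of a new policy depends on infinitely many decisions, so it is unclear how far a little confounding in each one can move it.

Kallus and Zhou [9] introduced sensitivity analysis for this infinite-horizon problem. They assume that the stationary density ratio does not depend on the confounder, and they explain this assumption as excluding confounders that past actions can influence. Later methods for sharp bounds assume that the confounder is redrawn at every step [4, 5, 6]. These assumptions give intervals whose width is at most linear in $\varepsilon=\log\Gamma$. This leaves open whether the exclusion itself is enough: what can be concluded if we know only that the confounder is not influenced by the system it confounds?

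In this work, we show that the answer depends on a combinatorial property of the observed transitions, which we call *avoidability*. An exogenous confounder cannot record past actions, so any lasting effect of an action must be carried by the observed state. The confounder can conceal that effect by continually changing which states stand for which past action. Avoidability says that it can do so indefinitely.

We make three contributions. We prove that the sharp bounds shrink at the rate $\varepsilon\sqrt{\log(1/\varepsilon)}$ exactly when the kernel is not avoidable. We prove that for almost every other kernel and reward they shrink only as $\sqrt\varepsilon$. Finally, we show that a condition on the observed law can replace the mixing assumptions usually placed on the hidden process.

## 2 Problem setup

The observed state space $\mathcal S$ has $n\ge2$ elements, the action space $\mathcal A$ is finite with at least two elements, and the confounder takes values in a standard Borel space $\mathcal U$. The full state $(s_t,u_t)$ evolves by an unknown kernel $p(s',u'\mid s,u,a)$. The data come from an unknown behavior policy $\pi_b(a\mid s,u)$. We evaluate a known policy $\pi_e(a\mid s)$ for a known reward $\Phi(s)$.

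**Assumption 1 (Ergodicity).** The chains induced on $\mathcal S\times\mathcal U$ by $\pi_b$ and $\pi_e$ are positive Harris recurrent.

The target is
$$R_e=\lim_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E_{\pi_e}\Phi(s_t).$$

We work in the population. The analyst knows the law $p_b$ of the entire stationary process $(s_t,a_t)$ under $\pi_b$. Write $\bar\pi(a\mid s)=p_b(a\mid s)$, assumed positive, and $P(s'\mid s,a)=p_b(s'\mid s,a)$. A *path of $T$ steps* is a sequence $(s_1,a_1,\dots,s_T,a_T,s_{T+1})$.

## 3 Off-policy evaluation under exogenous confounding

### 3.1 Restriction on the confounder

**Assumption 2 (Exogeneity).** $p(s',u'\mid s,u,a)=p(s'\mid s,u,a)\,q(u'\mid u)$.

Since $\mathcal U$ is general, the Markov form of $q$ does not restrict the serial dependence of the confounder. Its effect on transitions is also unrestricted.

### 3.2 Sensitivity model

As in [9], we use the marginal sensitivity model of Tan [13]:
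$$\Gamma^{-1}\le\frac{\pi_b(a\mid s,u)}{1-\pi_b(a\mid s,u)}\Big/\frac{\bar\pi(a\mid s)}{1-\bar\pi(a\mid s)}\le\Gamma,\qquad\varepsilon=\log\Gamma.\tag{1}$$

### 3.3 The partially identified set

A model is *compatible* if it satisfies Assumptions 1 and 2 and (1), and generates $p_b$. The sharp bounds $\underline R_e$ and $\overline R_e$ are the infimum and supremum of $R_e$ over compatible models. Except in Section 5, we consider data that look exactly like an ordinary MDP.

**Assumption 3 (Markov data).** Under $p_b$, the process $(s_t,a_t)$ is the stationary Markov chain with policy $\bar\pi$ and kernel $P$, and $p_*=\min P(s'\mid s,a)>0$.

Let $R_0$ be the value of $\pi_e$ in the MDP with kernel $P$. We write $W(\varepsilon)$ for either $\overline R_e-R_0$ or $R_0-\underline R_e$. Every statement about $W$ holds for both. The symbols $\lesssim$ and $\asymp$ refer to sufficiently small $\varepsilon>0$, with constants depending on $P,\bar\pi,\pi_e,\Phi$.

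## 4 Characterizing the size of the partially identified set

**Avoidability.** Given states $z^+,z^-$ and maps $F_t:\mathcal S\times\mathcal A\to\mathcal S$, define the reachable sets $X_1^\pm=\{z^\pm\}$ and $X^\pm_{t+1}=F_t(X_t^\pm\times\mathcal A)$.

**Definition 1.** An *avoidance flow* of length $T$ for $P$ is a random tuple $(z^+,z^-,F_1,\dots,F_T)$ with two properties. First, $X_t^+\cap X_t^-=\emptyset$ for all $t\le T+1$. Second, for some distribution $\rho$, for both signs and every path,
$$\Pr\big(z^\pm=s_1,\ F_t(s_t,a_t)=s_{t+1}\ \forall t\le T\big)=\rho(s_1)\prod_{t=1}^TP(s_{t+1}\mid s_t,a_t).\tag{2}$$
The kernel $P$ is *avoidable* if it has avoidance flows of every length. It is *strictly avoidable* if $P=(1-\delta)P'+\delta I$ for some $0<\delta<1$ and some avoidable kernel $P'$, where $I(s'\mid s,a)=\mathbb I[s'=s]$.

The maps may be arbitrarily dependent over time. For each $T$, the existence of a flow is a finite linear feasibility problem that involves only $P$.

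**Theorem 1 (Dichotomy).** Suppose that Assumption 3 holds, $\pi_e$ is positive, $\pi_e\ne\bar\pi$, and $\Phi$ is not constant.

1. If $P$ is not avoidable, then $W(\varepsilon)\asymp\varepsilon\sqrt{\log(1/\varepsilon)}$.
2. If $P$ is avoidable, then $\varepsilon^{2/3}\lesssim W(\varepsilon)\lesssim\varepsilon^{1/2}$.
3. If $P$ is strictly avoidable, then $W(\varepsilon)\asymp\varepsilon^{1/2}$ for every $\Phi$ outside a proper linear subspace of $\mathbb R^{\mathcal S}$.

All the lower bounds are achieved by confounders with finitely many values.

The upper bound $\varepsilon^{1/2}$ is elementary and holds without Assumption 2. So in case 3, exogeneity narrows the sharp bounds by at most a constant factor. The next result shows that cases 1 and 3 cover almost every kernel, and gives a simple test for each.

**Proposition 1.**

(a) Strictly avoidable kernels are avoidable. The avoidable kernels that are not strictly avoidable form a Lebesgue-null set.

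(b) Suppose that for some state $s^*$ and some $m$, a policy reaches $s^*$ at step $m$ with probability above $1/2$ from every initial state. Then $P$ is not avoidable.

(c) Suppose that $P$ is positive and $P(B\mid s,a)<1-2^{-|B|}$ for all $s,a$ and all nonempty proper $B\subset\mathcal S$. Then $P$ is strictly avoidable.

**Consequence for memoryless bounds.** Under the assumption of [9], the stationary law of $u$ given $s$ is the same for both policies. The one-step transition probabilities under $\pi_e$ are then within a factor $\Gamma$ of $P$, so $|R_e-R_0|\lesssim\varepsilon$ by (4) below. Theorem 1 shows that such bounds fail for exogenous confounders on *every* observed law that it covers. They still fail for small $\varepsilon$ after $\varepsilon$ is inflated by any fixed factor, and no test of the Markov property can detect the failure.

**Idea of the proof.** Suppose the state can carry the memory of an action for $K$ steps. Confounding can change the likelihood of a $K$-step run by about $K\varepsilon$, and the reward over that run fluctuates by about $\sqrt K$. This suggests a bias of $\varepsilon\sqrt K$ per step.

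If $P$ is not avoidable, linear programming duality gives a statistic that becomes large whenever two trajectories stay apart for long. The sensitivity model makes this rare, which limits $K$ to order $\log(1/\varepsilon)$. If $P$ is strictly avoidable, $K$ can reach $1/\varepsilon$. For the lower bounds, we construct a real delayed effect and a spurious association that cancel exactly on every observed path. Complete proofs are in the appendix.

## 5 Non-Markov data

The positive result does not depend on the data being exactly Markov. For any stationary $p_b$, let $Q_0$ be the law given by the g-formula [12]: draw $s_1$ from $p_b$, draw $a_t$ from $\pi_e$, and draw $s_{t+1}$ from $p_b(\cdot\mid s_1,a_1,\dots,s_t,a_t)$. Then $\mathbb E_{Q_0}\Phi(s_{k+1})$ is identified. It is the estimand of importance sampling over the last $k$ actions.

**Theorem 2 (Reset actions).** Suppose there are a state $s^*$, actions $a^*(s)$ and $\alpha>0$ such that
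$$p_b\big(s_{t+1}=s^*\mid s_1,a_1,\dots,s_t,\ a_t=a^*(s_t)\big)\ge\tfrac12+\alpha$$
for every history of positive probability. Suppose also that $\pi_*=\min_s\pi_e(a^*(s)\mid s)>0$. Then every compatible model satisfies
$$\big|R_e-\mathbb E_{Q_0}\Phi(s_{k+1})\big|\le C\|\Phi\|_\infty\big(k\varepsilon+e^{-ck}\big)\qquad\text{for all }k\ge1,$$
where $c,C>0$ depend only on $\alpha$ and $\pi_*$.

The sharp interval therefore has width $O(\varepsilon\log(1/\varepsilon))$. The constants do not depend on the number of states or on how slowly the confounder mixes.

## 6 Examples

**Noisy control.** Let $n\ge3$. Each action aims at a state and reaches it with probability $\sigma\in[1/n,1)$. Otherwise it leads to one of the other states uniformly. Suppose some state can be aimed at from everywhere.

For $\sigma>1/2$, Proposition 1(b) applies. For $\sigma<1/2$, the complement of any set of $j$ states, $1\le j<n$, has probability greater than $\frac{n-j}{2(n-1)}\ge\frac1{2j}\ge2^{-j}$, so Proposition 1(c) applies. The rate thus jumps from $\varepsilon\sqrt{\log(1/\varepsilon)}$ to $\sqrt\varepsilon$ as $\sigma$ falls below $1/2$. Both conditions survive small perturbations, so both regimes contain open sets of kernels.

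**An irrelevant covariate.** Take any positive kernel and append to the state a coin that, in the data, is independent and fair at each step. The new kernel is strictly avoidable, and $W\asymp\sqrt\varepsilon$ for every nonconstant reward of the original state (Appendix C). The coin could hold a record of past actions, encrypted by the confounder. If we hide the coin again, it becomes a confounder that actions influence. Hence Theorem 1(1) is false without exogeneity.

## 7 Related work, discussion, and conclusions

**Confounders without memory.** Our setting and question come from Kallus and Zhou [9]. They match only one-step transition frequencies, so our lower bounds also apply with their data. Bruns-Smith [5], Bruns-Smith and Zhou [6], and Bennett et al. [4] develop robust-MDP bounds and estimators for confounders drawn afresh at each step.

**Confounders with memory.** Namkoong et al. [11] and Bruns-Smith [5] show how conservative bounds can become when confounding is repeated or persistent. Kausik et al. [10] show that fitted-Q evaluation can fail under confounders with memory, and treat baseline confounders by clustering. Tan [14] derives sharp finite-horizon bounds under sequential confounding. Alvarez and Ferrando [1] derive sharp bounds from temporal restrictions, without a sensitivity parameter. To our knowledge, no earlier work determines the long-run sensitivity to a general exogenous confounder.

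**Mixing and coupling.** Hu and Wager [8] analyze importance sampling over a recent window, assuming sequential ignorability and mixing of the hidden chain. Theorem 2 uses the same kind of estimand but derives forgetting from the observed law. Definition 1 is a controlled version of the avoidance couplings of Angel et al. [2]. The view of a finite state as a memory for testing hypotheses goes back to Hellman and Cover [7]. The entropy, coupling and regeneration tools in our proofs are standard.

**Conclusions and future work.** Exogeneity gives nearly linear sensitivity exactly when the observed dynamics force trajectories to meet. Several questions remain open.

- For the null set of kernels in Proposition 1(a), and the exceptional rewards in Theorem 1(3), we only place the exponent between $1/2$ and $2/3$.
- If $\pi_e$ never takes some actions, all our lower bounds still hold. The upper bound in Theorem 1(1) holds, by the same proof, if $P$ restricted to the actions of $\pi_e$ is not avoidable. These conditions are then no longer complementary.
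- We do not determine leading constants, or whether avoidability is decidable.

Our results concern identification. The lower bounds use exact cancellations, which a faithfulness assumption would exclude. The upper bounds use properties of the observed law at all lags, which a finite sample cannot fully verify.

## References

1. A. Alvarez and S. E. Ferrando. Sharp causal bounds for dynamic treatment regimes. arXiv:2609.06397, 2026.
2. O. Angel, A. E. Holroyd, J. Martin, D. B. Wilson, and P. Winkler. Avoidance coupling. *Electronic Communications in Probability*, 18, 2013.
3. Z. Artstein. Distributions of random sets and random selections. *Israel Journal of Mathematics*, 46, 1983.
4. A. Bennett, N. Kallus, M. Oprescu, W. Sun, and K. Wang. Efficient and sharp off-policy evaluation in robust Markov decision processes. arXiv:2404.00099, 2024.
5. D. Bruns-Smith. Model-free and model-based policy evaluation when causality is uncertain. *ICML*, 2021.
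6. D. Bruns-Smith and A. Zhou. Confounding-robust fitted-Q-iteration under observed Markovian marginals. arXiv:2302.00662.
7. M. E. Hellman and T. M. Cover. Learning with finite memory. *Annals of Mathematical Statistics*, 41, 1970.
8. Y. Hu and S. Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. arXiv:2110.12343.
9. N. Kallus and A. Zhou. Confounding-robust policy evaluation in infinite-horizon reinforcement learning. arXiv:2002.04518, 2020.
10. C. Kausik, Y. Lu, K. Tan, M. Makar, Y. Wang, and A. Tewari. Offline policy evaluation and optimization under confounding. arXiv:2211.16583.
11. H. Namkoong, R. Keramati, S. Yadlowsky, and E. Brunskill. Off-policy policy evaluation for sequential decisions under unobserved confounding. arXiv:2003.05623, 2020.
12. J. Robins. A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling*, 7, 1986.
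13. Z. Tan. A distributional approach for causal inference using propensity scores. *Journal of the American Statistical Association*, 101, 2006.
14. Z. Tan. Sensitivity models and bounds under sequential unmeasured confounding in longitudinal studies. arXiv:2308.15725, 2023.

---

**Outline of the appendix.** Appendix A proves Theorem 2 and the upper bounds in Theorem 1. Appendix B proves the lower bounds. Appendix C proves Proposition 1 and the claim about the appended coin.

## A Proofs: Upper bounds

### A.1 Preliminaries

Let $Q$ be the law of $(s_t,a_t)_{t\ge1}$ when $(s_1,u_1)$ has the stationary law of $\pi_b$ and $\pi_e$ is followed from then on.

**Lemma 1.** On paths of $T$ steps, $e^{-2\varepsilon T}Q_0\le Q\le e^{2\varepsilon T}Q_0$.

*Proof.* By (1), $\pi_b(a\mid s,u)/\bar\pi(a\mid s)\in[\Gamma^{-1},\Gamma]$. The observed propensity $p_b(a_t\mid s_1,a_1,\dots,s_t)$ is an average of $\pi_b(a_t\mid s_t,u)$ over $u$, so it obeys the same bounds. Write $Q$ and $Q_0$ as integrals over the hidden path. The integrand for $Q_0$ is the integrand for $Q$ multiplied by $\prod_t\pi_b(a_t\mid s_t,u_t)/p_b(a_t\mid s_1,a_1,\dots,s_t)$. ∎

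Let $\iota_t$ be the $Q$-expected KL divergence between the conditional laws, under $Q$ and $Q_0$, of $s_{t+1}$ given $(s_1,\dots,a_t)$. The chain rule and Lemma 1 give
$$\sum_{t=1}^T\iota_t\le2\varepsilon T.\tag{3}$$

Under Assumption 3, let $P_e(s,s')=\sum_a\pi_e(a\mid s)P(s'\mid s,a)$, and let $h$ solve the Poisson equation $h-P_eh=\Phi-R_0$. Define
$$d_t=h(s_{t+1})-\sum_{s'}P(s'\mid s_t,a_t)h(s').$$
These are bounded martingale differences under $Q_0$. Telescoping gives
$$R_e-R_0=\lim_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E_Qd_t.\tag{4}$$
By Pinsker's inequality, $|\mathbb E_Qd_t|\le\|h\|_\infty\sqrt{2\iota_t}$. With (3) and (4), this proves $|R_e-R_0|\le2\|h\|_\infty\sqrt\varepsilon$. We have not yet used exogeneity.

### A.2 Certificates

Given maps $F_1,F_2,\dots$, a *walker* draws $a_t\sim\pi_e(\cdot\mid s_t)$ using its own randomness and moves to $F_t(s_t,a_t)$. Two walkers *meet* if they occupy the same state at the same time.

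A function $g$ on paths of $m$ steps is a *certificate*, with constant $\eta>0$, if it has two properties.

- **(C1)** For all fixed maps $F_1,\dots,F_m$ and all pairs of initial states, either two independent walkers meet with probability at least $\eta$, or the expectations of $g$ along their two paths sum to at least $1$.
- **(C2)** Under $Q_0$, on any window of $m$ steps, $g$ has nonpositive expectation given the history up to the first state of the window.

**Lemma 2.** If Assumption 3 holds, $\pi_e$ is positive and $P$ is not avoidable, then a certificate exists.

*Proof.* Choose $m$ such that no avoidance flow of length $m$ exists. Let $L_{F,z}$ be the path law of a walker started at $z$ with fixed maps $F$. Let $\mathcal K$ be the convex hull of the vectors $\frac12(L_{F,z^+}+L_{F,z^-})$ over all $(z^+,z^-,F)$ with disjoint reachable sets. Let $\mathcal N$ be the linear span of the path laws $Q_0(\cdot\mid s_1=s)$, $s\in\mathcal S$.

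Suppose $\mathcal K$ meets $\mathcal N$. Draw $(z^+,z^-,F)$ with the corresponding convex weights, and swap the two signs with probability $1/2$. Each walker then has path law $\rho(s_1)\prod_t\pi_e(a_t\mid s_t)P(s_{t+1}\mid s_t,a_t)$ for a common $\rho$. Dividing by the positive action probabilities gives (2), a contradiction.

So some linear functional $g$ vanishes on $\mathcal N$ and is at least $1/2$ on the polytope $\mathcal K$. This gives (C2), and it gives (C1) when the reachable sets are disjoint. When they are not, the walkers meet with probability at least $\eta=(\min\pi_e)^{2m}$. ∎

### A.3 Forgetting

Take the stationary behavior process. Given the confounder path, draw maps $F_t$ with $F_t(s,a)\sim p(\cdot\mid s,u_t,a)$, independently over $t$ and independently of the behavior states and actions. Let $y$ be a walker started from the behavior state at time $1$. Let $y^r$ be another walker, started from the behavior state at time $r$.

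By Assumption 2, each walker has law $Q$ from its own starting time, although both use the same maps. Let $N_r$ be the event that they do not meet during $[r,r+k]$.

**Lemma 3.** If a certificate exists, then for every multiple $k$ of $m$,
$$\limsup_{T\to\infty}\frac1T\sum_{r=1}^T\Pr(N_r)\le C(\varepsilon+e^{-ck}),$$
where $c,C>0$ depend only on $m$, $\eta$ and $G=\|g\|_\infty$.

*Proof.* Split the $k$ steps into $J=k/m$ windows. Let $Z_i$ be the sum of the two walkers' values of $g$ on window $i$. Condition on all the maps and on both walkers up to the start of that window.

In the first case of (C1),
$$\mathbb E[e^{-\lambda Z_i};\ \text{no meeting in the window}]\le e^{2\lambda G}(1-\eta).$$
In the second case, for $2\lambda G\le1$, this expectation is at most $1-\lambda+4\lambda^2G^2$. Fix $\lambda>0$ small enough that both bounds are at most $e^{-\lambda/2}$. Iterating over the windows and applying Markov's inequality,
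$$\Pr\Big(N_r,\ \sum_iZ_i\le J/4\Big)\le e^{-\lambda J/4}.$$

If $\sum_iZ_i>J/4$, then one walker's path lies in the set $\mathcal E$ of paths whose values of $g$ sum to more than $J/8$. By (C2) and the Azuma–Hoeffding inequality, $\mathcal E$ has $Q_0$-probability at most $e^{-c_1J}$ given any past, where $c_1=1/(128G^2)$.

For any laws $\mu,\nu$ and any $\theta>0$, the variational formula for KL divergence gives
$$\theta\mu(\mathcal E)\le\mathrm{KL}(\mu\,\|\,\nu)+e^\theta\nu(\mathcal E).$$
Take $\theta=c_1J/2$. For $y^r$, the divergence from $Q_0$ is at most $2k\varepsilon$. For $y$, apply the inequality conditionally on its history up to time $r$. The expected divergence is $\sum_{t=r}^{r+k-1}\iota_t$, whose average over $r\le T$ is at most $2k\varepsilon(T+k)/T$ by (3). For each walker, the limiting average probability of $\mathcal E$ is therefore at most $(4m\varepsilon+2e^{-c_1J/2})/c_1$. ∎

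Given the maps, the walkers are Markov chains with the same transition kernels, so we may join them when they first meet. Hence, for any bounded function $\Psi$ of the path from time $r+k$ onward,
$$|\mathbb E\Psi(y)-\mathbb E\Psi(y^r)|\le2\|\Psi\|_\infty\Pr(N_r).\tag{5}$$

*Proof of the upper bound in Theorem 1(1).* Take $\Psi=k^{-1}\sum_{t=r+k}^{r+2k-1}d_t$. By (4), the average of $\mathbb E\Psi(y)$ over $r$ tends to $R_e-R_0$. Under $Q_0$, such an average of $k$ martingale differences has mean zero and absolute mean at most $2\|h\|_\infty/\sqrt k$. Lemma 1, applied to the first $2k$ steps of $y^r$, gives
$$|\mathbb E\Psi(y^r)|\le(e^{4k\varepsilon}-1)\,2\|h\|_\infty/\sqrt k.$$
For $k\varepsilon\le1$, Lemmas 2 and 3 and (5) now give $|R_e-R_0|\lesssim\varepsilon\sqrt k+e^{-ck}$. Take $k$ to be the least multiple of $m$ above $c^{-1}\log(1/\varepsilon)$. ∎

*Proof of Theorem 2.* Take $m=1$ and
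$$g(s,a,s')=\frac{\mathbb I[a=a^*(s)]}{2\alpha\,\pi_e(a^*(s)\mid s)}\Big(\tfrac12+\alpha-\mathbb I[s'=s^*]\Big).$$
Condition (C2) is the hypothesis of the theorem. If the map sends both walkers to $s^*$ under their reset actions, they meet with probability at least $\pi_*^2$. Otherwise their expectations of $g$ sum to at least $1$. So $g$ is a certificate.

Apply Lemma 3 and (5) with $\Psi=\Phi(s_{r+k})$. This bounds $|R_e-\mathbb E_Q\Phi(s_{k+1})|$. By Lemma 1, replacing $Q$ with $Q_0$ changes the expectation by at most $4k\varepsilon\|\Phi\|_\infty$. ∎

Assumption 1 was used only to ensure that $R_e$ exists. Without it, as with a baseline confounder, the same bounds hold for every limit point of the average reward under $Q$.

## B Proofs: Lower bounds

### B.1 Reduction to one block

A *device* is a finitely supported random sequence of policies $b_t(a\mid s)$ and kernels $p_t(s'\mid s,a)$. Along a path, define
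$$\Lambda=\prod_t\frac{p_t(s_{t+1}\mid s_t,a_t)}{P(s_{t+1}\mid s_t,a_t)},\qquad D=\mathbb E\Big[\Lambda\prod_t\frac{b_t(a_t\mid s_t)}{\bar\pi(a_t\mid s_t)}\Big],\qquad D^e=\mathbb E\Lambda.$$
These expectations are over the device, with the path held fixed. We call $D$ the *observed density* and $D^e$ the *interventional density*. Both are linear under mixing of devices. Unless stated otherwise, $b_t=\bar\pi$ and $p_t=P$. A device is *unconfounded* if every $b_t=\bar\pi$, in which case $D=D^e$.

Set $\xi=c_0\varepsilon$, where $c_0>0$ is small enough that $|b/\bar\pi-1|\le\xi$ implies (1) for small $\varepsilon$.

**Lemma 4.** Suppose a device of $2K$ steps has $D\equiv1$ and $|b_t/\bar\pi-1|\le\xi$. Then there is a compatible model with finite $\mathcal U$ such that, for some law of $s_1$,
$$R_e-R_0=\frac1{2K}\,\mathbb E_{Q_0}\Big[D^e\sum_{t=1}^{2K}d_t\Big].$$

*Proof.* Use independent draws of the device on consecutive blocks, with a uniformly random phase. Let $u_t$ consist of the current draw and the position in the block. This is a finite exogenous Markov chain.

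Each draw is independent of the past, so $D\equiv1$ makes the observed law exactly $p_b$. Also $D^e\ge(1+\xi)^{-2K}>0$. Under either policy, the states at the starts of blocks therefore form a chain with positive transitions. The full chain has a single recurrent class, so Assumption 1 holds. Now apply (4). ∎

Let $\phi=c_2(1-\pi_e/\bar\pi)$, with $c_2>0$ chosen so that $|\phi|\le1$, and write $\phi_t=\phi(s_t,a_t)$. Since $\sum_a\bar\pi\phi=0$, the function $\bar\pi(1+\xi\chi(s)\phi)$ is an admissible policy whenever $|\chi|\le1$.

By Cauchy–Schwarz, $\sum_a\pi_e\phi\le0$ at every state, with strict inequality where $\pi_e\ne\bar\pi$. Since $P$ is positive, there is $c_3>0$ such that, for every law of $s_1$,
$$-\mathbb E_{Q_0}\phi_1\ge0,\qquad-\mathbb E_{Q_0}\phi_t\ge c_3\quad(t\ge2).\tag{6}$$

### B.2 Storing an action in the state

**Lemma 5.** Let $\kappa=p_*^2/n$ and $x:\mathcal S\times\mathcal A\to[-1,1]$. Suppose that $L=1$, or that $P$ is avoidable and $L\ge1$. There is an unconfounded device of $L$ steps, drawn jointly with colorings $\chi_2,\dots,\chi_{L+1}:\mathcal S\to\{\pm1\}$, such that on every path
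$$\mathbb E\Lambda=1,\qquad\mathbb E[\Lambda\,\chi_{L+1}(s_{L+1})]=\kappa\,x(s_1,a_1),$$
and $\chi_2(s_2)=\dots=\chi_{L+1}(s_{L+1})$ whenever $\Lambda>0$.

We call this device a *wire* with input $x$.

*Proof.* Take an avoidance flow of length $L-1$ with $\rho\ge p_*$. For $L=1$, a uniformly random pair of distinct states will do. Otherwise, take a flow of length $L$ and advance both initial states by one step under a fixed action.

With probability $1-p_*$, use $p_1=(P-p_*\rho)/(1-p_*)$ followed by $P$, and color all states by a single fair coin.

With probability $p_*$, draw the flow and an independent uniform $j\in\mathcal S$. The first step moves to $z^\pm$ with probability $\frac12(1\pm\theta_j(s,a))$, where
$$\theta_j(s,a)=p_*\,x(s,a)P(j\mid s,a)/\rho(j)\in[-1,1].$$
Later steps follow the maps. Color the reachable sets of $z^\pm$ by $\pm1$ if $z^\pm=j$, and otherwise by a fair coin that is fixed over time. This is well defined because the two families of sets are disjoint. Color the remaining states arbitrarily.

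Put $\Pi=\prod_{t\ge2}P(s_{t+1}\mid s_t,a_t)$. By (2), the second branch contributes $p_*\rho(s_2)\Pi$ to $\mathbb E\prod_tp_t$. Together with the first branch, this gives $\mathbb E\Lambda=1$. When we weight by the color, only the event $j=s_2$ in the second branch contributes. Its contribution is
$$\frac{p_*}{n}\,\theta_{s_2}(s_1,a_1)\rho(s_2)\Pi=\kappa\,x(s_1,a_1)P(s_2\mid s_1,a_1)\Pi.\qquad∎$$

For any positive $P$, we can chain wires of length one. Given $\chi_1:\mathcal S\to[-1,1]$ and functions $|x_t|\le1$, use the input $\chi_t(s)x_t(s,a)$ at step $t$. Successive conditioning gives
$$\mathbb E\Lambda=1,\qquad\mathbb E[\Lambda\,\chi_{L+1}(s_{L+1})]=\kappa^L\chi_1(s_1)\prod_{t=1}^Lx_t(s_t,a_t).\tag{7}$$

### B.3 Turning the stored action into reward

A *reader* with strength $\gamma\in(0,1]$ and gain $V$ is a function $H$ on paths of $K$ steps with three properties.

- **(R1)** Both $1+H$ and $1-H$ are densities of unconfounded devices.
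- **(R2)** So is $1+\gamma\chi(s_1)H$, for every $\chi:\mathcal S\to[-1,1]$.
- **(R3)** $\mathbb E_{Q_0}[H\sum_td_t\mid s_1]=V$ for every $s_1$.

Property (R1) implies $\mathbb E_{Q_0}[H\mid s_1]=0$.

**Lemma 6.** For all large $K$, there is a reader with $V\gtrsim\sqrt K$ and the following strength:

(a) $\gamma=\kappa^K/\sqrt K$, for any positive $P$;

(b) $\gamma=\kappa/\sqrt K$, if $P$ is avoidable;

(c) $\gamma=1$, if $P$ is strictly avoidable and $\Phi$ lies outside a proper subspace that does not depend on $K$.

*Proof of (a) and (b).* Since $\Phi$ is not constant, neither is $h$. So $d_t$ has positive variance given any $(s_t,a_t)$. Let $\ell_t=v\,d_t/\mathrm{Var}_P(d_t\mid s_t,a_t)$, with $v>0$ small enough that $|\ell_t|\le1$. For $|\sigma|\le1$, the function $P(1+\sigma\ell)$ is a kernel under which $d_t$ has conditional mean $\sigma v$.

For independent fair signs $\sigma_1,\dots,\sigma_K$, define
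$$\psi=\sin\Big(K^{-1/2}\sum_t\sigma_t\Big),\qquad H=\mathbb E_\sigma\Big[\psi\prod_t(1+\sigma_t\ell_t)\Big].$$
For (R1), draw the signs with density $1\pm\psi$ and use the kernels $P(1+\sigma_t\ell)$. Property (R3) holds with
$$V=v\,\mathbb E\Big[\psi\sum_t\sigma_t\Big]=vK\sin(K^{-1/2})\cos^{K-1}(K^{-1/2})\ge v\sqrt K/3.$$

For (R2), let $\psi_j=\mathbb E[\sigma_j\psi\mid\sigma_{j+1},\dots,\sigma_K]$. Then $|\psi_j|\le K^{-1/2}$ and $\psi=\sum_j\sigma_j\psi_j$, so
$$H=\sum_j\ell_j\,\mathbb E_\sigma\Big[\psi_j\prod_{t>j}(1+\sigma_t\ell_t)\Big].$$
Put $\kappa'=\kappa^K$ in case (a) and $\kappa'=\kappa$ in case (b). Draw $j$ uniformly from $\{1,\dots,K\}$. On the first $j-1$ steps, produce $\chi_j$ with $\mathbb E\Lambda=1$ and $\mathbb E[\Lambda\chi_j(s_j)]=\kappa'\chi(s_1)$. In case (a), use (7) with a scaled input. In case (b), use a wire. If $j=1$, simply take $\chi_1=\kappa'\chi$.

At step $j$, use the kernel $P(1+\sqrt K\,\psi_j\chi_j(s)\ell)$. At each later step, use $P(1+\sigma_t\ell)$. Averaging over $j$ and the signs gives the density $1+\kappa'K^{-1/2}\chi(s_1)H$. ∎

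*Proof of (c).* Write $P=(1-\delta)P'+\delta I$ with $P'$ avoidable.

**Step 1: Choosing the flow.** Take an avoidance flow of length $T$ for $P'$. Let $\nu_i^\pm$ be the law, given the flow, of the state at time $i$ of a walker started at $z^\pm$. Put $f_i=\langle\nu_i^+-\nu_i^-,\Phi\rangle$.

The two laws have disjoint supports. So the quadratic form $\Phi\mapsto T^{-1}\sum_{i\le T}\mathbb Ef_i^2$ has trace at least $2/n$. Let $\Sigma$ be a subsequential limit of these forms as $T\to\infty$. Its null space is a proper subspace. Fix $\Phi$ outside it.

For each $M$, some long flow has $M$ consecutive times over which $\mathbb Ef_i^2$ averages at least $\Sigma(\Phi)/2$. Restart the flow at the first of these times, using the walkers' positions as initial states. This preserves (2) and disjointness. By Jensen's inequality, it does not decrease $\mathbb Ef_i^2$. We obtain a flow of length $M$ with
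$$\sum_{i\le M}\mathbb Ef_i^2\ge M\Sigma(\Phi)/2.\tag{8}$$
Take $M=\lfloor(1-\delta)K/2\rfloor$, and let $\rho$ be the initial law of this flow.

**Step 2: The device.** With probability $1-p_*$, use $(P-p_*\rho)/(1-p_*)$ followed by $P$. Otherwise the first step moves to $z^+$ or $z^-$. At each later step, an independent coin selects the identity map with probability $\delta$, and the next unused map of the flow with probability $1-\delta$. After all $M$ maps have been used, use $P$.

Given the flow and the coins, let $\Delta$ be the expected value of $\sum_td_t$ under $\pi_e$ after entering at $z^+$, minus its value after entering at $z^-$. It does not depend on $(s_1,a_1)$. Enter at $z^\pm$ with probability $\frac12(1\pm\chi(s_1)\operatorname{sgn}\Delta)$.

The density is affine in $\chi(s_1)$. At $\chi=0$ it equals $1$: average over the flow using (2), and note that the kernel at each step averages to $P$ given the earlier coins. So the density is $1+\chi(s_1)H$ for a reader $H$ with $\gamma=1$ and $V=p_*\mathbb E|\Delta|/2$.

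**Step 3: The gain.** Let $\tau_i$ be the number of steps spent at time $i$ of the flow. Extending the coin sequence if necessary, the $\tau_i$ are independent geometric variables with mean $1/(1-\delta)$. The event $\sum_{i\le M}\tau_i<K$ fails with exponentially small probability. On this event, telescoping with the Poisson equation gives
$$\Big|\Delta-\sum_{i\le M}\tau_if_i\Big|\le2\|h\|_\infty.$$
The $\tau_i$ are nondegenerate and independent of the flow. Symmetrization and Khintchine's inequality therefore give
$$\mathbb E\Big|\sum_i\tau_if_i\Big|\gtrsim\mathbb E\Big(\sum_if_i^2\Big)^{1/2}\ge\frac{\sum_i\mathbb Ef_i^2}{2\|\Phi\|_\infty\sqrt M}\gtrsim\sqrt K,$$
by (8). By Cauchy–Schwarz, the exceptional event contributes $o(1)$ to the left side. Hence $V\gtrsim\sqrt K$. ∎

### B.4 Cancelling the real effect

In both constructions below, confounding acts on steps $1,\dots,K$ and a reader acts on steps $K+1,\dots,2K$. Suppose $D\equiv1$ and $D^e=1-YH$, where $Y$ depends only on the first $K$ steps. Then Lemma 4, (R1) and (R3) give
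$$R_e-R_0=-\frac V{2K}\,\mathbb E_{Q_0}Y.\tag{9}$$
Replacing $H$ by $-H$ gives a bias of the opposite sign and the same order. It therefore suffices to construct a positive bias.

Define $C_i$ and $O_i$ by
$$\prod_{t=i+1}^K(1+\zeta\xi\phi_t)=C_i+\zeta O_i\qquad\text{for }\zeta=\pm1.$$

*Proof of the lower bound in Theorem 1(1).* Use the reader of Lemma 6(a). For $B\subset\{1,\dots,K\}$, write $\phi_B=\prod_{t\in B}\phi_t$.

The first device draws a fair sign $\zeta$, uses the policy $\bar\pi(1+\zeta\xi\phi)$ on the first $K$ steps, and then uses the device with density $1+\zeta H$. It has $D^e=1$ and
$$D=1+\sum_{B\ne\emptyset,\ |B|\text{ even}}\xi^{|B|}\phi_B+H\sum_{|B|\text{ odd}}\xi^{|B|}\phi_B.$$
Give it weight $1$. We cancel each nonconstant term with one further device.

- For nonempty $B$ of even size, let $t=\max B$. Use (7) on the first $t-1$ steps, with a scaled input, so that $\mathbb E[\Lambda\chi_t(s_t)]=\kappa^K\phi_{B\setminus\{t\}}$. Set $b_t=\bar\pi(1-\xi\chi_t\phi)$. Then $D=1-\xi\kappa^K\phi_B$ and $D^e=1$. Give this device weight $\xi^{|B|-1}\kappa^{-K}$.
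- For $B$ of odd size, use (7) on the first $K$ steps so that $\mathbb E[\Lambda\chi_{K+1}(s_{K+1})]=\kappa^K\phi_B$. Then apply (R2) with $-\chi_{K+1}$. This gives $D=D^e=1-\gamma\kappa^K\phi_BH$. Give this device weight $\xi^{|B|}/(\gamma\kappa^K)$.

The total weight $Z$ is at most $1+\xi\,2^K\sqrt K\,\kappa^{-2K}$. So $Z\le2$ when $K=\lfloor c\log(1/\xi)\rfloor$ for a small enough $c>0$. The normalized mixture has $D\equiv1$ and $D^e=1-O_0H/Z$. By (6),
$$-\mathbb E_{Q_0}O_0\ge c_3(K-1)\xi-(K\xi)^3\gtrsim K\xi.$$
Now (9) gives $R_e-R_0\gtrsim\xi\sqrt K\asymp\varepsilon\sqrt{\log(1/\varepsilon)}$. ∎

*Proof of the lower bounds in Theorem 1(2) and (3).* Let $P$ be avoidable, and take a reader of strength $\gamma$ with $V\gtrsim\sqrt K$. Put $\beta=\kappa\gamma/3$ and $U_i=C_i+O_iH/3$. Then
$$U_K=1,\qquad U_{i-1}-U_i=\xi\phi_i(O_i+C_iH/3).\tag{10}$$

For $1\le i\le K$, let $\mathcal D_i$ be the equal mixture of three devices. In each, the policy differs from $\bar\pi$ only on steps $i+1,\dots,K$.

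1. Draw a fair sign $\zeta$ and use the policy $\bar\pi(1+\zeta\xi\phi)$. Finish with the device of density $1+\zeta H$. Here $D=C_i+O_iH$ and $D^e=1$.
2. Run a wire on steps $i,\dots,K$ with input $-\gamma\phi$, and use the policies $\bar\pi(1+\chi_t\xi\phi)$. The color is constant along every possible path, so $D=C_i-3\beta\phi_iO_i$ and $D^e=1$.
3. Run a wire on steps $i,\dots,K$ with input $-\phi/3$, and apply (R2) with its final coloring. Use the policy $\bar\pi(1+\zeta\xi\phi)$ for an independent fair sign $\zeta$. Here $D=C_i(1-\beta\phi_iH)$ and $D^e=1-\beta\phi_iH$.

By (10), the mixture $\mathcal D_i$ has
$$D=U_i-\frac\beta\xi(U_{i-1}-U_i),\qquad D^e=1-\frac\beta3\phi_iH.$$
Let $\mathcal D_0$ be the first device with $i=0$ and with $1+\zeta H/3$ in place of $1+\zeta H$. It has $D=U_0$ and $D^e=1$.

Put $r=\xi/(\xi+\beta)$. Mixing a device of observed density $U_{i-1}$ with $\mathcal D_i$, in proportions $1-r$ and $r$, gives observed density $U_i$. By induction, the mixture of $\mathcal D_0,\dots,\mathcal D_K$ with weights
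$$w_0=(1-r)^K,\qquad w_i=r(1-r)^{K-i}\quad(i\ge1)$$
has $D=U_K\equiv1$. Its interventional density is $1-YH$, where $Y=\frac\beta3\sum_{i\ge1}w_i\phi_i$.

If $K\xi\ge\beta$, then $w_0=(1+\xi/\beta)^{-K}\le1/2$. Since $w_1\le w_2$, it follows that $\sum_{i\ge2}w_i\ge1/4$. Equations (6) and (9) then give
$$R_e-R_0\gtrsim\gamma/\sqrt K.$$
For part 2, use Lemma 6(b) with $K=\lceil\xi^{-2/3}\rceil$, which gives a bias of order $\varepsilon^{2/3}$. For part 3, use Lemma 6(c) with $K=\lceil1/\xi\rceil$, which gives a bias of order $\varepsilon^{1/2}$. Both choices satisfy $K\xi\ge\beta$. ∎

## C Proofs: Criteria for avoidability

*Proof of Proposition 1.*

(a) Insert identity maps into an avoidance flow for $P'$, independently with probability $\delta$ at each step. This gives an avoidance flow for $(1-\delta)P'+\delta I$, which proves the first claim.

For each length, the kernels that admit a flow form a closed set, by compactness. So the avoidable kernels form a closed set, and the strictly avoidable ones form a countable union of closed sets. If two avoidable kernels other than $I$ lie on the same ray from $I$, the nearer one is strictly avoidable. The exceptional set is thus Borel and meets each open ray in at most one point. It is null by integration in polar coordinates.

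(b) Suppose there is a flow of length $m$. Weight (2) by the action probabilities of the given policy and sum over paths. This gives $\Pr(s^*\in X^\pm_{m+1})>1/2$ for both signs, contradicting disjointness.

(c) For small $\delta$, the kernel $P'=(P-\delta I)/(1-\delta)$ satisfies the same inequalities. We show that it is avoidable. Let $Y$ be uniform among the nonempty proper subsets of $\mathcal S$. For nonempty $B$,
$$\Pr(Y\cap B\ne\emptyset)=\frac{2^n-2^{n-|B|}-1}{2^n-2}\ge1-2^{-|B|},$$
and this probability is $1$ when $B=\mathcal S$. The weighted form of Hall's theorem [3] states that a random point with law $\mu$ can be coupled to lie in $Y$ if and only if $\mu(B)\le\Pr(Y\cap B\ne\emptyset)$ for all $B$. So every row of $P'$ can be coupled to lie in $Y$. The same holds for $Y^c$, which has the same law.

Draw independent copies $Y_1,Y_2,\dots$, and choose $z^+$ uniformly in $Y_1$ and $z^-$ uniformly in $Y_1^c$. Using these couplings, draw $F_t(s,a)$ in $Y_{t+1}$ if $s\in Y_t$, and in $Y_{t+1}^c$ otherwise. Given the past, $F_t(s,a)$ has law $P'(\cdot\mid s,a)$, so (2) holds. The reachable sets lie in $Y_t$ and $Y_t^c$. ∎

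**The appended coin.** Let $\tilde P$ be the enlarged kernel, and let $P'=(\tilde P-\delta I)/(1-\delta)$ with $0<\delta<p_*/2$. This kernel is positive, and the probability that the coin changes does not depend on the state or action.

Start from uniformly distributed states with opposite coins. At each step, make one common decision about whether the coin changes. Given that decision, draw the remaining coordinate of $F_t(s,a)$ from its conditional law, independently over $(s,a)$. This is an avoidance flow for $P'$, so $\tilde P$ is strictly avoidable.

Use this flow in the proof of Lemma 6(c). Given the past and the common decision, $f_{i+1}$ is a weighted sum of the independent variables $\Phi(F_i(s,a))$. The squared weights sum to at least $2/(n|\mathcal A|)$. For a nonconstant reward of the original state, the variances are bounded below. Hence $\Sigma(\Phi)>0$, and the conclusion of Theorem 1(3) holds for that reward. ∎
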